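# Stationary Points of Order Two and Three Are PLS-Complete, Already for Sums of Sinusoids in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Kontogiannis et al. (ICML 2024) proved that finding an approximate second-order stationary point (SOSP) of a bounded smooth function, given by a Turing machine, is PLS-complete. We strengthen both halves of their theorem. Hardness holds for a function of two variables written out as a sum of sines and cosines, with coefficients and frequencies in binary. Two variables is best possible. Membership holds for third-order stationary points, in arbitrary dimension, when the third derivative is Lipschitz. Hence the third-order problem is PLS-complete too, which answers the white-box part of a question in that paper. We also show that, for sums of sinusoids in five variables, even first-order stationary points are PLS-complete to find.

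## 1 Introduction

**Background and motivation.** Consider the unconstrained problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x)\tag{Opt}$$

with $f$ bounded, smooth and non-convex. Hollender and Zampetakis [6] showed that computing an approximate first-order stationary point (FOSP) is PLS-complete for $d\ge2$. Kontogiannis, Pollatos, Kanellopoulos, Mertikopoulos, Pagourtzis and Panageas [11] proved the same for SOSPs, and asked about third order. Kontogiannis, Panageas and Pollatos [10] later extended the second-order theorem to polytopes, including the unit square.

The planar hard instances of these papers consist of exponentially many polynomial patches, and a Boolean circuit selects the patch at each point. They leave open whether the difficulty remains when $f$ is a simple formula. Ordinary polynomials cannot decide this: as Ahmadi and Hall [1] point out, in fixed dimension they can be handled in time polynomial in the degree. This suggests the following question.

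*How simple can the objective be, and how strong the stationarity condition, for the problem to remain PLS-complete?*

**Our contributions in the context of related work.** The first result concerns the stationarity condition. We use the strong approximate third-order minimizers of Cartis, Gould and Toint [3] and call them TOSPs. Unlike SOSPs, they exclude degenerate saddles such as the origin for $-x^3$.

**Theorem** (Informal version of Theorem 1). *For bounded functions with Lipschitz derivatives up to order three, finding an approximate TOSP is in PLS, even when the dimension is part of the input.*

The second, and main, result concerns the objective. A *sum of sinusoids* is a function

$$f(x)=\sum_{j}\big(a_j\cos\langle\xi_j,x\rangle+b_j\sin\langle\xi_j,x\rangle\big),\qquad a_j,b_j\in\mathbb Q,\quad \xi_j\in\mathbb Z^d,\tag{1}$$

given by the list of its terms in binary. It is an entire function, and can be viewed as a sine network with one hidden layer. Its smoothness constants can be read from the input, so no promise is needed.

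**Theorem** (Informal version of Theorems 2 and 3). *Finding an approximate SOSP of a sum of sinusoids in two variables is PLS-hard. In five variables, so is finding an approximate FOSP.*

To our knowledge, these are the first PLS-hardness results for stationary points of explicit smooth functions in fixed dimension.

| Solution | $f$ given by a Turing machine | $f$ a sum of sinusoids |
|---|---|---|
| FOSP | PLS-complete, $d\ge2$ [6] | **PLS-complete, $d\ge5$** |
| SOSP | PLS-complete, $d\ge2$ [11] | **PLS-complete, $d\ge2$** |
| TOSP | **PLS-complete, $d\ge2$** | **PLS-complete, $d\ge2$** |

Table 1: Unconstrained stationarity problems. Bold entries are proved here.

**Technical overview.** For membership, we search along $O(d^3)$ signed sums of three Hessian eigenvectors, with three step lengths. At a local optimum, polarization bounds each entry of the third derivative in terms of three eigenvalues. The quadratic Taylor term then absorbs the cubic one.

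For hardness, we start from the labyrinth of horizontal and vertical valleys used in [4, 6, 11]. As in [10], we tolerate extra stationary points that have negative curvature. The new obstacle is that a valley should exist only if its coordinate passes *all* of many local tests. A short sum of sinusoids can count the failed tests. However, the count varies erratically from one column to the next, which would create false minima. We let the count displace each horizontal valley sideways. A fixed function of this displacement then cancels the count from the height of the valley floor, up to a negligible error, unless the count is zero.

The first-order result uses displacement in a different way. One extra variable evaluates an entire circuit in its digits, as the fixed point of a contraction.

**Further related work.** Anandkumar and Ge [2] escape third-order saddles by random steps in eigenspaces of small curvature, and prove that finding fourth-order local minima is NP-hard. Our neighborhood is a deterministic relative of their step. Our way of confining the search to a bounded grid adapts that of [6].

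For explicit objectives in *growing* dimension, hardness results are known for polynomials [1], box-constrained quadratics [10] and trigonometric polynomials [9].

Several of our tools have precedents. Encoding Boolean data by residues in sparse polynomials goes back to Plaisted's NP-hardness results [13]. Reading digits with periodic functions is familiar from neural network approximation [15]. Lexicographic potentials and gate-by-gate simulation in PLS appear, for example, in [14, 16]. The mollifier we use is classical [7, §1.3].

## 2 Preliminaries

Norms are Euclidean for vectors and operator norms for tensors. Constants in $O(\cdot)$ are absolute.

### 2.1. Blanket assumptions and definitions

**Assumption 1.** For a given $L\ge1$, the function $f$ and its first three derivatives are bounded by $L$, and $\nabla^3f$ is $L$-Lipschitz. Turing machines evaluate $f$ and $\nabla^2f$ to any requested number of bits in polynomial time.

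A sum of sinusoids satisfies this with $L=1+\sum_j(|a_j|+|b_j|)(1+\|\xi_j\|_1)^4$.

**Definition 1** ([12, 3]). Let $0<\varepsilon\le1$. A point $x$ is

1. an *$\varepsilon$-FOSP* if $\|\nabla f(x)\|\le\varepsilon$;
2. an *$\varepsilon$-SOSP* if in addition $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L\varepsilon}$;
3. an *$\varepsilon$-TOSP* with radius $\delta\in(0,1]$ if
$$\sum_{i=1}^{j}\frac1{i!}\nabla^if(x)[h]^i\ \ge\ -\frac{\varepsilon\delta^j}{j!}\qquad\text{for } j=1,2,3\text{ and all }\|h\|\le\delta.$$

For a TOSP, $j=1$ gives $\|\nabla f(x)\|\le\varepsilon$. Averaging the case $j=2$ over $\pm h$ gives $\lambda_{\min}\ge-\varepsilon$. So each notion implies the previous one.

We define the *defect* of $f$ at $x$ as
$$\Delta f(x)=\max\{\|\nabla f(x)\|,\,-\lambda_{\min}(\nabla^2f(x))\}.$$
In one variable it is $\max\{|f'|,-f''\}$.

### 2.2. Basic notions from complexity theory

**Problem 1: LocalOpt.** *Require:* Boolean circuits $\mathrm{Next}$ and $\mathrm{Pot}$. *Find:* $v$ with $\mathrm{Pot}(\mathrm{Next}(v))\ge\mathrm{Pot}(v)$.

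**Problem 2: TOSP.** *Require:* $\varepsilon$, $L$ and $f$ satisfying Assumption 1. *Find:* an $\varepsilon$-TOSP and its radius.

**Problem 3: Trig-FOSP, Trig-SOSP, Trig-TOSP.** *Require:* $\varepsilon$ and a sum of sinusoids (1). *Find:* an $\varepsilon$-stationary point of the named kind.

LocalOpt is complete for PLS [8]. We say that a search problem is *in PLS* if it reduces to LocalOpt in polynomial time. This provides an efficiently checkable sufficient condition for being a solution. It does not require recognizing every solution.

## 3 PLS-membership of Finding ε-TOSPs

**Theorem 1** (Membership). *TOSP is in PLS.*

### 3.1. Construction of the LocalOpt instance

**Grid.** Let $\tau$ be the largest power of two below $\varepsilon/(CLd^3)$, where $C$ is a large absolute constant. Put $\zeta=\tau^{16}$, and let $\sigma$ be the largest power of two below $\zeta/(Ld)$. The nodes are the points of $\sigma\mathbb Z^d$ with $\|x\|_\infty\le4L/\zeta+5$.

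**The potential function.** Let $\mathrm{Pot}(x)=\tilde f(x)+\zeta\|x\|_\infty$, where $\tilde f(x)$ is a computed multiple of $\zeta$ within $\zeta$ of $f(x)$. After scaling and shifting, this is a nonnegative integer of polynomial length.

**The neighbor function.** At $x$, diagonalize the Hessian approximately. This gives an orthonormal basis $v_1,\dots,v_d$, known to any precision, with $|\nabla^2f(x)[v_i,v_j]|\le\zeta$ for $i\ne j$. It takes polynomial time, for instance by Jacobi's method with rounded rotation angles [5]. Let
$$\mathcal U=\{v_i\pm v_j\pm v_l:\ 1\le i,j,l\le d\}.$$
Indices may repeat, so $v_i\in\mathcal U$.

The *candidates* at $x$ are the origin and, for each $u\in\mathcal U$, each $t\in\{\tau,\tau^4,\tau^8\}$ and each sign, a lattice point within $O(\zeta/L)$ of $x\pm tu$. Candidates outside the grid are discarded, and $\mathrm{Next}(x)$ is a remaining candidate of least potential.

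**Lemma 1** (Test directions). *If $f(x\pm tu)\ge f(x)-O(\zeta)$ for all these $t$ and $u$, then $x$ is an $\varepsilon$-TOSP with radius $\tau^3$.*

The proof is in Appendix A.

### 3.2. Proof of Theorem 1

Let $x$ solve the LocalOpt instance. From $\mathrm{Pot}(x)\le\mathrm{Pot}(0)$ we get $\zeta\|x\|_\infty\le4L$, so no candidate was discarded. Between $x$ and the candidate for $x\pm tu$, the penalty $\zeta\|\cdot\|_\infty$ changes by $O(\zeta)$. Rounding points and values also costs $O(\zeta)$. Hence Lemma 1 applies. ∎

## 4 PLS-hardness for Sums of Sinusoids

**Theorem 2** (Hardness). *Trig-SOSP is PLS-hard for $d=2$.*

**Theorem 3.** *Trig-FOSP is PLS-hard for $d=5$.*

Unused variables do not affect stationarity. Combining the three theorems therefore gives the bold entries of Table 1.

**Corollary 1.** *TOSP, Trig-TOSP and Trig-SOSP are PLS-complete for each fixed $d\ge2$, and Trig-FOSP for each fixed $d\ge5$. All four are PLS-complete when $d$ is part of the input.*

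This section constructs the instance for Theorem 2. Its lemmas are proved in Appendix B, and Theorem 3 is proved in Appendix C.

### 4.1. Main components of the proof of Theorem 2

**Sparse functions.** We first build a smooth function and then truncate its Fourier series. Our functions depend on an instance of size polynomial in $n$, and have an integer period $M\le2^{\mathrm{poly}(n)}$ in each variable. Put $\omega=2\pi/M$. For $f=\sum_{\xi\in\omega\mathbb Z^d}\hat f(\xi)e^{i\langle\xi,x\rangle}$, let
$$\|f\|_*=\sum_\xi|\hat f(\xi)|(1+\|\xi\|)^2.$$
This norm bounds the gradient and the Hessian. Call $f$ *sparse* if, given $b$, we can write down in time $\mathrm{poly}(n,b)$ a finite Fourier sum with coefficients in $\mathbb Q[i]$ that is within $2^{-b}$ of $f$ in this norm.

Take independent random variables such that, for each $j\ge6$, exactly $2^j$ of them are uniform on $[-4^{-j},4^{-j}]$. Let $\mu$ be the density of their sum. It is smooth, even and supported in $[-\frac1{32},\frac1{32}]$. Put $\eta=\mu*\mathbf 1_{[-1/2,1/2]}$, and interpolate a sequence $a$ by
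$$(Ia)(x)=\sum_{u\in\mathbb Z}a(u)\,\eta(x-u).$$
Then $Ia(x)$ is a convex combination of values of $a$, and it equals $a(u)$ when $|x-u|\le\frac{15}{32}$. Its derivatives of any fixed order are $O(\sup|a|)$.

**Lemma 2** (Closure).

(a) *Products of a bounded number of sparse functions are sparse. So are linear combinations of polynomially many uniformly sparse functions with polynomial-time computable coefficients.*

(b) *Let $\varphi$ be an explicitly given piecewise quadratic function with rational data and integer period $P\le\mathrm{poly}(n)$. Then $(\mu*\varphi)(\lambda x+\lambda')$ is sparse, for rational $\lambda,\lambda'$ of polynomial length with $\lambda M/P\in\mathbb Z$.*

(c) *If a sequence $a$ is the restriction to $\mathbb Z$ of a sparse function, then $Ia$ is sparse.*

**Local search on the integers.** For the rest of this section and Appendix B, set
$$R=8^{2n},\quad N=8^{3n},\quad M=8^{9n},\quad m=n^3,\quad k=n^8,\quad K=4^k,\quad s_0=\frac1{10k}.$$
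By padding, $n$ exceeds any absolute constant we need. Congruences are modulo $M$.

**Lemma 3** (Encoding). *From a LocalOpt instance we can construct a polynomially bounded $n$ and $M$-periodic sequences $V,c:\mathbb Z\to[0,m]$, both restrictions of sparse functions, with the following properties. Call $u$* live *if $V(u)=0$, and* dead *otherwise.*

(a) *Every dead $u$ has $V(u)\ge1$.*

(b) *The live integers in $[0,M)$ are multiples of $R$ smaller than $N$. One of them, $u_0$, is known.*

(c) *Some live residue classes are* sinks*, and a solution of the instance can be read from any sink. For every other live $u\in[0,N)$, we have $c(u)>0$, and $u+1/c(u)$ is a live integer smaller than $N$.*

**Columns and rows.** Let
$$Q(z)=\frac{1-\cos\omega z}{\omega^2},\qquad\Gamma(x)=-\frac{\sin\omega x}{\omega}.$$
For arguments of size $O(N)$, these are close to $z^2/2$ and $-x$. The heights of column $u$ and row $v$ are
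$$G_u(y)=\Gamma(u)+\omega^2Q(y-u),$$
$$H_v(x)=\Gamma(x)+c(v)\,Q(x-v)+M^3V(v)\big(1+Q(x-u_0)\big).$$
Column $u$ slopes towards row $u$. The next lemma says that each row slopes towards a live column, and lies above every live column except its own.

**Lemma 4** (Heights). *Let $v$ be an integer that is not a sink.*

(a) *$H_v(x)=\mathrm{const}+A_vQ(x-x_v)$, where $A_v\ge1/(2N)$ and $x_v$ is within $O(1/N)$ of a live integer not congruent to $v$. We call this integer the* target *of $v$.*

(b) *If $u\not\equiv v$ is live and $|x-u|\le\frac14$, then $H_v(x)-G_u(y)\ge1+|H_v'(x)|$ for all $y$.*

(c) *If $v$ is live, then $H_v(v)=G_v(v)=\Gamma(v)$, and $H_v'(x)\le-\frac12$ for $|x-v|\le\frac14$.*

**The objective.** Define
$$G(x,y)=\sum_u\eta(x-u)G_u(y),\qquad H(x,y)=\sum_v\eta(y-v)H_v(x),$$
$$W(x)=\frac{(IV)(x)}m\in[0,1],\qquad\beta(x)=\cos^{2k}\pi x,\qquad q(y)=\sum_{j=1}^k\cos^{2j}\pi y,$$
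and let
$$f_0=H+\beta\,(1-W^2q)\,(G-H),$$
$$f=f_0+K\,(\sin^2\pi x+W)\,(\sin\pi y-W\cos\pi y)^2-K^{-1}\sin2\pi x.\tag{2}$$

The middle term of (2) forms the valley walls. It vanishes on the vertical lines through live integers, and on the curves $y=v+\alpha(x)$, where
$$\alpha(x)=\pi^{-1}\arctan W(x)\in[0,\tfrac14].$$
On such a curve $\cos^2\pi y=1/(1+W^2)$, and summing the geometric series gives $1-W^2q=(1+W^2)^{-k}$. The floor of row $v$ therefore has height
$$p_v(x):=f_0(x,v+\alpha(x))=H_v(x)+\Big(\frac{\cos^2\pi x}{1+W(x)^2}\Big)^{k}\big(G(x,v+\alpha(x))-H_v(x)\big).\tag{3}$$
The $k$-th power is negligible at a dead column, however many tests that column fails. This is the cancellation described in the overview.

**Lemma 5** (Valley floors). *If $v$ is not a sink and $x$ is at distance at least $s_0$ from every live integer, then $\Delta p_v(x)\ge2^{-k}/3$.*

**Lemma 6** (No false solutions). *If $\Delta f(x,y)\le8^{-k}$, then a sink lies within distance $\frac12$ of $x$ or of $y$.*

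### 4.2. Proof of Theorem 2

Expand $\cos\omega(y-u)$ and $\cos\omega(x-v)$ by the addition formula. Then $G$ and $H$ become sums of a bounded number of terms, each a constant or sinusoid in one variable times an interpolated sequence in the other. The functions $\beta$ and $q$ are trigonometric polynomials with $O(k)$ terms. By Lemmas 2 and 3, $f$ is sparse.

Put $\varepsilon_0=8^{-k}$ and compute a real finite Fourier sum $\tilde f$ with $\|\tilde f-f\|_*\le\varepsilon_0/2$. The function $g(X)=\tilde f(X/\omega)$ has the form (1). Output $g$ and $\varepsilon=\varepsilon_0^2/(4L)$, where $L$ is the constant of $g$ from Section 2.1.

An $\varepsilon$-SOSP $X$ of $g$ has $\Delta g(X)\le\varepsilon_0/2$. Since $\omega<1$, it follows that $\Delta\tilde f(X/\omega)\le\varepsilon_0/2$, and hence $\Delta f(X/\omega)\le\varepsilon_0$. By Lemma 6, checking the integers next to the coordinates of $X/\omega$ yields a sink, and so a solution of LocalOpt. ∎

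### 4.3. Two variables are necessary

**Proposition 1.** *Trig-SOSP is solvable in polynomial time for $d=1$.*

*Proof.* This is the usual bracketing argument; compare [10, Proposition B.2]. Take $J$ points per period, with spacing $h=2\pi/J$, and assign them periodic values within $h^3$ of $f$. Maintain three indices such that the middle one has the smallest value, starting with $(-J,0,J)$. Repeatedly probe the midpoint of the longer side. After $O(\log J)$ probes the indices are consecutive.

The middle point $x$ then satisfies $f(x\pm h)\ge f(x)-2h^3$, so $\Delta f(x)=O(Lh)$. Choose $J$ to be a large multiple of $\lceil L/\varepsilon\rceil$ and round $x$ to a rational. ∎

## 5 Conclusion

The PLS-completeness theorem of [11] persists when the objective is restricted to a sum of plane waves in two variables, and when the solution must be stationary to third order. We have not determined the complexity of Trig-FOSP for $d\in\{2,3,4\}$. The planar construction does not settle it, because its walls have many local maxima. We also do not address the black-box part of the third-order question in [11].

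## A Missing Proof of Section 3

*Proof of Lemma 1.* Write $g,A,T$ for the first three derivatives of $f$ at $x$. Every $u\in\mathcal U$ has norm at most 3. Taylor's theorem at $x+tu$ and $x-tu$ gives
$$\Big|t\langle g,u\rangle+\frac{t^3}6T[u]^3\Big|\le\frac{t^2}2A[u]^2+O(Lt^4+\tau^{16}).$$
Let $\lambda_i=\max\{A[v_i]^2,0\}\le L$. We use the three step lengths in turn.

- With $t=\tau^8$, we get $|\langle g,u\rangle|=O(L\tau^8)$ for all $u\in\mathcal U$.
- With $t=\tau^4$, we get $A[v_i]^2\ge-O(L\tau^8)$.
- With $t=\tau$ and $u=v_i\pm v_j\pm v_l$, we get $|T[u]^3|=O\big((\lambda_i+\lambda_j+\lambda_l)/\tau+L\tau\big)$.

By the identity $24\,T[a,b,c]=\sum_{s,s'=\pm1}ss'\,T[a+sb+s'c]^3$, the last bound also holds for $|T[v_i,v_j,v_l]|$.

Let $\delta=\tau^3$ and let $h=\sum_ih_iv_i$ have norm at most $\delta$, so that $\sum_i|h_i|\le\sqrt d\,\delta$. The first two bounds give
$$|\langle g,h\rangle|=O(L\sqrt d\,\tau^2\delta^3),\qquad A[h]^2\ge\sum_i\lambda_ih_i^2-O(Ld\,\tau^5\delta^3).$$
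The third bound and the AM–GM inequality give
$$\frac16|T[h]^3|\le O\Big(\frac{d\delta^2}\tau\Big)\sum_i\lambda_i|h_i|+O(Ld^{3/2}\tau\delta^3)\le\frac12\sum_i\lambda_ih_i^2+O\Big(\frac{Ld^3\delta^4}{\tau^2}+Ld^{3/2}\tau\delta^3\Big).$$
Since $\delta/\tau^2=\tau$, each of the three Taylor sums in Definition 1 is at least $-O(Ld^3\tau)\,\delta^3$. For large $C$ this is at least $-\varepsilon\delta^3/6\ge-\varepsilon\delta^j/j!$. ∎

## B Hardness: Missing Proofs of Section 4

We write $X\lesssim Y$ for $|X|\le2^{O(n)}Y$. In particular $M,m,k\lesssim1$, and all derivatives of $f_0$ up to order three are $\lesssim1$. Derivatives of $W$ and $\alpha$ up to order three are $O(1)$.

### B.1. Proof of Lemma 2

Part (a) holds because $\|\cdot\|_*$ is submultiplicative, and a sparse function has norm at most $2^{\mathrm{poly}(n)}$.

With $\operatorname{sinc}t=(\sin t)/t$, the Fourier transform of $\mu$ is
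$$\hat\mu(\xi)=\prod_{j\ge6}\operatorname{sinc}(4^{-j}\xi)^{2^j}.$$
The $j$-th factor is $1-O(8^{-j}\xi^2)$, so $\hat\mu$ can be evaluated to any precision in polynomial time. For $|\xi|\ge2^{13}$, the factor with $2\le4^{-j}|\xi|<8$ shows that
$$|\hat\mu(\xi)|\le2^{-\sqrt{|\xi|/8}}.\tag{4}$$

For (b), the $l$-th Fourier coefficient of $\mu*\varphi$ is that of $\varphi$ times $\hat\mu(2\pi l/P)$. The coefficient of $\varphi$ is an elementary integral bounded by $\sup|\varphi|$. By (4), it suffices to keep $|l|\le\mathrm{poly}(n,b)$.

For (c), consider a sequence $e^{i\xi u}$, where we may assume $|\xi|\le\pi$. By Poisson summation, its interpolant is
$$\sum_{l\in\mathbb Z}\hat\eta(\xi+2\pi l)\,e^{i(\xi+2\pi l)x},\qquad\hat\eta(\xi)=\operatorname{sinc}(\xi/2)\,\hat\mu(\xi).$$
By (4), this series has norm $O(1)$, and $\mathrm{poly}(b)$ of its terms approximate it within $2^{-b}$. Thus $\|Ia\|_*=O(\|a\|_*)$, and we can interpolate an approximation of $a$ term by term. ∎

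### B.2. Proof of Lemma 3

**Records.** The *record* of a node $v$ is an $r$-bit string. It contains $v$, the values of all gates of $\mathrm{Pot}$ on $v$, and, in its most significant positions, the complemented bits of $\mathrm{Pot}(v)$. Positions are numbered from the least significant. With gates of fan-in two, being a record is a conjunction of $O(r)$ constraints on at most three bits each.

Let $D$ fix the record of $v$ if $v$ is a solution, and otherwise map it to the record of $\mathrm{Next}(v)$. In the second case $D(a)>a$ as binary numbers. Take a circuit of fan-in two that computes $D(a)$ and the flags
$$\phi_j=[\,D(a)\text{ and }a\text{ differ in some position}\ge j\,],\qquad1\le j\le r+1.$$
List its wires in topological order as $w_1,\dots,w_g$, the first $r$ being copies of the input.

**A machine with local moves.** A state consists of strings $a\in\{0,1\}^r$ and $w\in\{0,1\}^g$, and one bit for each of the labels $E_0,\dots,E_g,U_1,\dots,U_r$. It is *valid* if exactly one label bit is set and the condition of that label holds.

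- $E_i$: the string $a$ is a record, and $w_1,\dots,w_i$ are correct for input $a$.
- $U_j$: the string $a^\circ=(w_1,\dots,w_r)$ is a record, all wires are correct for input $a^\circ$, and the wire $\phi_j$ equals 1. Moreover, $a$ agrees with $D(a^\circ)$ below position $j$, and with $a^\circ$ from position $j$ on.

The moves are as follows.

- At $E_i$ with $i<g$, compute $w_{i+1}$ and go to $E_{i+1}$.
- At $E_g$, go to $U_1$ if $\phi_1=1$. Otherwise the state is a sink, and $a$ is the record of a solution.
- At $U_j$, copy the $j$-th output wire into $a_j$. Go to $U_{j+1}$ if $\phi_{j+1}=1$, and to $E_0$ otherwise.

In a move from $U_j$ to $E_0$, position $j$ is the highest in which $D(a^\circ)$ and $a^\circ$ differ. So $a_j$ changes from 0 to 1, and $a$ becomes the record $D(a^\circ)$. All moves therefore preserve validity.

Order the bits of a state as
$$w_1,\dots,w_g,\ E_0,\dots,E_g,\ U_1,a_1,\ U_2,a_2,\ \dots,\ U_r,a_r,$$
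and call them $z_0,\dots,z_{n-1}$. Give the state the code $\sum_jz_j8^{2n+j}$, a multiple of $R$ below $N$. In every move, the highest changed bit goes from 0 to 1, so the code increases. The increment depends only on the label and at most three other bits. For $u_0$, take the code of any valid state with label $E_0$.

**Two polynomials.** Each label $\ell$ has $O(n)$ constraints, on at most three bits each. Write $z_\ell$ for its bit, and let
$$\Pi(z)=\Big(\sum_\ell z_\ell-1\Big)^2+\sum_\ell z_\ell\sum_{\text{constraints of }\ell}(\text{multilinear indicator of violation}).$$
On $[0,1]^n$ we have $0\le\Pi\le O(n^2)$. On Boolean points, $\Pi$ is an integer that vanishes exactly at valid states.

Let $C(z)=\sum_\ell z_\ell C_\ell(z)$. Here $C_\ell$ is the multilinear polynomial, in the at most three relevant bits, that gives the reciprocal of the increment. It is set to 0 on patterns from which no valid move occurs. Then $0\le C\le n$ on $[0,1]^n$. Both polynomials have degree at most four.

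**Reading digits.** For $0\le j<9n$ and $0\le e\le7$, put
$$D_{j,e}(u)=(I\mathbf 1_{e+8\mathbb Z})(u/8^j)\in[0,1].$$
These functions are sparse by Lemma 2(b). Suppose that all octal digits of the integer $u\in[0,M)$ below position $j$ are 0 or 1. Then $u/8^j$ has fractional part at most $\frac17$, so $D_{j,e}(u)$ is exactly the indicator that digit $j$ equals $e$.

Call $(j,e)$ *forbidden* if $e\ge2$, or if $e=1$ and $j\notin[2n,3n)$. Put $z_j(u)=D_{2n+j,1}(u)$ and
$$V(u)=\sum_{(j,e)\text{ forbidden}}D_{j,e}(u)+\Pi(z(u)),\qquad c(u)=C(z(u)).$$
Both are sparse by Lemma 2(a), and both take values in $[0,m]$.

If $u$ has a forbidden digit, the lowest one contributes 1 to $V(u)$. Otherwise all digits are read exactly, $u$ is the code of the Boolean vector $z(u)$, and $V(u)=\Pi(z(u))$. So the live integers in $[0,M)$ are the codes of valid states, and (a)–(c) follow. ∎

### B.3. Proof of Lemma 4

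We record three facts about $Q$, for use here and below.

- **(Q1)** $\Delta Q(z)\ge\frac1{20}$ if $\operatorname{dist}(z,M\mathbb Z)\ge\frac18$.
- **(Q2)** $Q''(z)\le|Q'(z)|$ if $\operatorname{dist}(z,M\mathbb Z)\ge1$.
- **(Q3)** $|Q'|\le Q+\frac12$ everywhere.

To check them, assume $|\omega z|\le\pi$. For (Q1), either $|\omega z|\le2\pi/3$ and $|Q'(z)|\ge0.4|z|$, or $Q''(z)\le-\frac12$. Fact (Q2) follows from $\tan t\ge t$ on $[0,\pi/2)$, since $Q''\le0$ when $|\omega z|\ge\pi/2$. Fact (Q3) follows from $(Q')^2\le2Q$.

By periodicity, we take all live integers in this proof to lie in $[0,N)$. If $v$ is live and not a sink, Lemma 3 gives $1/N\le c(v)\le1/R$.

(a) We have $H_v(x)=\mathrm{const}-\omega^{-2}\operatorname{Re}(\zeta e^{-i\omega x})$, where
$$\zeta=i\omega+c(v)e^{i\omega v}+M^3V(v)e^{i\omega u_0}.$$
So $A_v=|\zeta|$ and $\omega x_v=\arg\zeta$.

If $v$ is live, let $v^+=v+1/c(v)$. Then
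$$\zeta/c(v)=e^{i\omega v}+i\omega(v^+-v)=e^{i\omega v^+}+O(\omega^2N^2).$$
Hence $A_v\ge1/(2N)$ and $x_v=v^++O(\omega N^2)=v^++O(1/N)$.

If $v$ is dead, the last term of $\zeta$ has modulus at least $M^3$ and the others are $O(m)$. Hence $A_v\ge1$ and $x_v=u_0+O(m/M^2)$.

(b) Suppose $v$ is live and put $z=x-v$. Then $R-1\le|z|\le N+1$, so $Q(z)-|Q'(z)|\ge R^2/4$. Since $|\Gamma'|\le1$ and $\omega^2Q\le2$,
$$H_v(x)-G_u(y)-|H_v'(x)|\ge\frac{R^2}{4N}-4\ge1.$$
If $v$ is dead, (Q3) bounds the same expression below by $M^3/2-O(mM^2)\ge1$.

(c) The equalities are immediate, and $H_v'(x)\le-\cos\omega x+1/(4R)\le-\frac12$. ∎

### B.4. Proof of Lemma 5

**Away from live columns.** Suppose $x$ is at distance at least $\frac14$ from every live integer. Then either $\cos^2\pi x\le\frac12$, or $x$ is within $\frac14$ of a dead integer and $W(x)\ge1/m$. In both cases, the base of the $k$-th power in (3) is at most $(1+m^{-2})^{-1}$.

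Since $k=m^2n^2$, the first two derivatives of $p_v-H_v$ at $x$ are $\lesssim2^{-n^2}$. Lemma 4(a) and (Q1) give $\Delta H_v(x)\ge1/(40N)$. Hence $\Delta p_v(x)\ge1/(80N)$, which suffices.

**Beside a live column.** Now let $x=u+s$, with $u$ live and $s_0\le|s|<\frac14$. Here $W=\alpha=0$, so
$$p_v=G_u(v)+P,\qquad P=(1-\beta)e,\qquad e(x)=H_v(x)-G_u(v).$$
The function $-\beta'$ has the sign of $s$. Moreover,
$$1-\beta\ge\sin^2\pi s\ge4s_0^2\ge2^{-k},\qquad|\beta'|=2\pi k\cos^{2k-1}(\pi s)\,|\sin\pi s|\ge2^{-k}.$$
We examine $P'=-\beta'e+(1-\beta)e'$ in three cases.

*Case 1: $u\equiv v$.* By Lemma 4(c), $e$ has the sign of $-s$ and $e'\le-\frac12$. So $P'\le-2^{-k}/2$.

*Case 2: $u$ is congruent to the target of $v$.* The minimizer of $H_v$ near $u$ is at distance $O(1/N)<s_0$ from $u$, so $e'$ has the sign of $s$. Also $e\ge1$ by Lemma 4(b). The two terms of $P'$ have the same sign, and $|P'|\ge2^{-k}$.

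*Case 3: any other $u$.* Here $e\ge1$, and $e''\le|e'|$ by (Q2). Let $\ell=\log(1-\beta)$. We claim that
$$\ell''\le-2|\ell'|.\tag{5}$$

By symmetry, assume $s>0$ and put $T=\tan\pi s\le1$. Then $\beta=(1+T^2)^{-k}$ and $\ell'=2\pi kT\beta/(1-\beta)>0$. Logarithmic differentiation gives
$$\frac{\ell''}{\ell'}=\pi\Big(T+\frac1T-\frac{2kT}{1-\beta}\Big).$$
Since $1-\beta\le\min\{1,kT^2\}$, the last fraction is at least $2\max\{kT,1/T\}\ge1/T+\sqrt k$. So $\ell''/\ell'\le\pi(1-\sqrt k)$, which proves (5).

Next,
$$(\log e)''\le e''/e\le|(\log e)'|\le|(\log P)'|+|\ell'|.$$
Adding (5) gives $(\log P)''\le|(\log P)'|-|\ell'|$, that is,
$$P''\le-e|\beta'|+|P'|+(P')^2/P.$$
Both $e|\beta'|$ and $P$ are at least $2^{-k}$. So if $|P'|\le2^{-k}/3$, then
$$P''\le\big(-1+\tfrac13+\tfrac19\big)2^{-k}\le-2^{-k}/3.\qquad∎$$

### B.5. Proof of Lemma 6

Put $\varepsilon_0=8^{-k}$. Suppose that $\Delta f(x,y)\le\varepsilon_0$ and that no sink lies within $\frac12$ of $x$ or $y$. We derive a contradiction in each of three regions, which together cover the plane.

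**Region 1: $x$ is at distance at least $s_0$ from all live integers.** Straighten the rows by writing $y=r+\alpha(x)$. Then
$$F(x,r):=f(x,r+\alpha(x))=h(x,r)+Kw(x)\sin^2\pi r-K^{-1}\sin2\pi x,$$
where
$$h(x,r)=f_0(x,r+\alpha(x)),\qquad w=(\sin^2\pi x+W)(1+W^2).$$
The derivatives of $h$ and $w$ up to order three are $\lesssim1$. Also $w(x)\ge\min\{4s_0^2,1/m\}$, so $1/w(x)\lesssim1$.

The chain rule gives $F_{xx}=\nabla^2f[(1,\alpha')]^2+\alpha''f_y$ and $F_{rr}=f_{yy}$. At our point, therefore,
$$|F_x|,|F_r|=O(\varepsilon_0),\qquad F_{xx},F_{rr}\ge-O(\varepsilon_0).$$

From $F_r=h_r+\pi Kw\sin2\pi r$ we get $\sin2\pi r\lesssim1/K$. The bound on $F_{rr}=h_{rr}+2\pi^2Kw\cos2\pi r$ rules out that $\cos2\pi r$ is near $-1$. Hence $r=v+t$ with $v\in\mathbb Z$ and $t\lesssim1/K$. Since $|y-v|<\frac12$, the integer $v$ is not a sink.

Now $h(x,v)=p_v(x)$ and $K\sin^2\pi r\lesssim1/K$. So $F_x-p_v'$ and $F_{xx}-p_v''$ are both $\lesssim1/K$. It follows that $\Delta p_v(x)\lesssim4^{-k}$, contradicting Lemma 5.

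In the other two regions, $x=u+s$ with $u$ live and $|s|<s_0$. There $W=0$, and (2) becomes
$$f=G_u(y)+(1-\beta)\big(H-G_u(y)\big)+K\sin^2\pi s\,\sin^2\pi y-K^{-1}\sin2\pi s.\tag{6}$$

**Region 2: $y\equiv u+t$ with $|t|<\frac14$.** Here $H=H_u$, and $u$ is not a sink. We have
$$f=\Gamma(u)+\beta\omega^2Q(t)+(1-\beta)\big(H_u(x)-\Gamma(u)\big)+K\sin^2\pi s\,\sin^2\pi t-K^{-1}\sin2\pi s.$$
Both terms of
$$f_y=\beta\omega\sin\omega t+\pi K\sin^2\pi s\,\sin2\pi t$$
have the sign of $t$ or vanish. Also $\beta\ge1-k\pi^2s_0^2\ge\frac12$. Hence $t\lesssim\varepsilon_0$.

By Lemma 4(c), the term $(1-\beta)(H_u-\Gamma(u))$ is nonincreasing in $x$. The two terms involving $t$ have $x$-derivatives $\lesssim K\varepsilon_0^2=K^{-2}$. The last term has $x$-derivative at most $-6/K$. So $f_x\le-1/K<-\varepsilon_0$, a contradiction.

**Region 3: $\operatorname{dist}(y-u,M\mathbb Z)\ge\frac14$.** Write $1-\beta=b(s)\sin^2\pi s$, where $b(s)=\sum_{j=0}^{k-1}\cos^{2j}\pi s$. Then $1\le b\le k$ and $|b'|\le2\pi kb$. Equation (6) reads
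$$f=G_u(y)+Z\sin^2\pi s-K^{-1}\sin2\pi s,\qquad Z=b\,(H-G_u)+K\sin^2\pi y.$$

We claim that $Z\ge1$ and $|Z_x|\le7kZ$. If $|y-v|<\frac14$ for an integer $v$, then $v\not\equiv u$, $v$ is not a sink, and $H=H_v$. The claim then follows from Lemma 4(b). Otherwise $Z\ge K/2-2^{O(n)}$ while $Z_x\lesssim1$, and the claim holds again.

Consequently,
$$\big|\partial_x(Z\sin^2\pi s)\big|\ge|\sin\pi s|\,\big(2\pi\cos\pi s-7k\pi s_0\big)Z\ge|s|.$$
Since $|f_x|\le\varepsilon_0$, this forces $|s|=O(1/K)$. The first two $y$-derivatives of $Z\sin^2\pi s$ are then $\lesssim Ks^2\lesssim1/K$.

But (Q1) gives $\Delta G_u(y)\ge\omega^2/20$. Hence $\max\{|f_y|,-f_{yy}\}\ge\omega^2/40>\varepsilon_0$, a contradiction. ∎

## C Proof of Theorem 3

We use the following result, from [6, Lemma 2 and its proof]; see also [11, Appendix B].

> From an instance of a PLS-complete problem, one can construct in polynomial time positive rationals $L,\varepsilon_1$ and polynomial-time machines evaluating a function $g:\mathbb R^2\to\mathbb R$ and its gradient. The function has a known period in both variables, its gradient is $L$-Lipschitz, and every $\varepsilon_1$-FOSP yields a solution of the instance.

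We rescale so that the period is 1, and let $\varepsilon$ be a sufficiently small constant multiple of $\varepsilon_1$. The parameters of Section 4 are not used here.

Let $M\ge30$ be the shortest product of initial primes with $L/M\le\varepsilon$. Its prime factors are polynomially bounded. The function $g_M(z)=Mg(z/M)$ has period $M$, and its gradient $\nabla g(z/M)$ is $\varepsilon$-Lipschitz.

### C.1. Three grids

Let $a=\mu*\mathbf 1_{[-2/5,2/5]+\mathbb Z}$. It equals 1 within distance $\frac13$ of $\mathbb Z$, and it vanishes at distance more than $0.44$, which is less than $\frac{15}{32}$. For $i=0,1,2$ and $z=(x,y)$, put $a_i(z)=a(x-i/3)\,a(y-i/3)$.

A real number is farther than $\frac13$ from at most one of the three sets $\mathbb Z+i/3$. So at every $z$, some $a_i(z)$ equals 1. Hence
$$\chi_0=a_0,\qquad\chi_1=(1-a_0)a_1,\qquad\chi_2=(1-a_0)(1-a_1)a_2$$
form a partition of unity.

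Near the support of $\chi_i$, the nearest point $p_i(z)$ of the grid $(\mathbb Z+i/3)^2$ is locally constant. Let $A_p$ be the first-order Taylor polynomial of $g_M$ at $p$, written in terms of $z-p$, with its three coefficients computed from $p\bmod M$ to accuracy $\varepsilon$. Put
$$\tilde g(z)=\sum_i\chi_i(z)A_{p_i(z)}(z).$$
On the support of $\chi_i$, the difference $A_{p_i(z)}-g_M$ and its gradient are $O(\varepsilon)$. Since $\sum_i\chi_i=1$,
$$\|\nabla\tilde g-\nabla g_M\|=O(\varepsilon).\tag{7}$$

### C.2. One variable evaluates a circuit

Fix $i$. Take a polynomial-size circuit with NAND gates $1,\dots,J$ in topological order. Its input bits are the indicators that a coordinate of $p-(i/3,i/3)$ equals $r$ modulo $q$, for all primes $q\mid M$ and all residues $r$. It recovers $p\bmod M$ by the Chinese remainder theorem, and computes the two's-complement bits of the coefficients of $A_p$.

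Each input bit has a sparse *signal*, such as $(I\mathbf 1_{r+q\mathbb Z})(x-i/3)$. Near the support of $\chi_i$, the signal equals that bit for $p=p_i(z)$.

Let $B=4CJ$, where $C$ is a large absolute integer. Define the *readers*
$$r_j(t)=(I\mathbf 1_{1+2\mathbb Z})(B^jt),\qquad 1\le j\le J,$$
which have period $\frac12$. Put
$$\tau_i(z,t)=\sum_{j=1}^JB^{-j}(1-X_jY_j).$$
Here $X_j$ and $Y_j$ represent the two inputs of gate $j$. An input bit is represented by its signal, and an earlier gate $l<j$ by $r_l(t)$. Since $r_l'=O(B^l)$ and $l<j$,
$$0\le\tau_i\le2/B,\qquad|\partial_t\tau_i|=O(J/B)\le\tfrac12,\qquad\|\nabla_z\tau_i\|=O(1).\tag{8}$$

For $z$ in the support of $\chi_i$, let $w_j$ be the true gate values and put $t^*=\sum_jB^{-j}w_j$. Then $B^jt^*$ is an even integer plus $w_j$, up to an error of at most $2/B$. So
$$r_j(t)=w_j\ \text{ for all }j\qquad\text{whenever }\operatorname{dist}\big(t-t^*,\tfrac12\mathbb Z\big)\le B^{-J}/4.\tag{9}$$
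For such $t$ we have $\tau_i(z,t)=t^*$.

Finally, obtain $\tilde A_i(z,t)$ from the formula for $A_p(z)$ by two substitutions. Replace each coefficient bit by the reader of its gate. Replace each coordinate of $z-p$ by the corresponding periodic sawtooth convolved with $\mu$, which is exact near the support of $\chi_i$ because $\mu$ is even. Under the condition in (9), $\tilde A_i(z,t)=A_{p_i(z)}(z)$.

### C.3. The objective

Let $\kappa_0$ be the 1-periodic $C^1$ function equal to $t^2$ on $[-\frac14,\frac14]$ and to $\frac18-(t-\frac12)^2$ on $[\frac14,\frac34]$. Put $\kappa=\mu*\kappa_0$ and
$$\Omega_i(z,t)=\kappa(t)-\tau_i\kappa'(t)+\tfrac12\tau_i^2\kappa''(t).$$

Within distance $\frac15$ of a point $h\in\frac12\mathbb Z$, we have $\kappa=\mathrm{const}\pm(t-h)^2$. There,
$$\Omega_i=\mathrm{const}\pm\sigma_i^2,\qquad\sigma_i=t-h-\tau_i(z,t),$$
and (8) gives $|\partial_t\Omega_i|\ge|\sigma_i|$. Elsewhere $|\kappa'|\ge\frac13$, so $|\partial_t\Omega_i|\ge\frac14$ for large $C$.

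We may use the same $J$ for the three circuits. Let $U$ be a bound of polynomial length on all the quantities $|\partial_t\tilde A_i|+\varepsilon$, and put $K=16UB^J$. Define
$$F(z,t_0,t_1,t_2)=\sum_{i=0}^2\Big(K\,\Omega_i(z,t_i)+\chi_i(z)\,\tilde A_i(z,t_i)\Big).$$
This function of five variables is sparse by Lemma 2.

Consider an $\varepsilon$-FOSP of $F$. For each $i$ we have $|\partial_t\Omega_i|\le U/K$. So $t_i$ is within $\frac15$ of some $h\in\frac12\mathbb Z$, and $|\sigma_i|\le B^{-J}/16$.

Suppose $z$ is in the support of $\chi_i$. As a function of $t$, the quantity $\sigma_i$ has slope at least $\frac12$ and vanishes at $h+t^*$. Hence $|t_i-h-t^*|\le B^{-J}/8$. By (9), the term $\chi_i\tilde A_i$ equals $\chi_i(z)A_{p_i(z)}(z)$ on a neighborhood of our point. If $z$ is outside the support, this term vanishes on a neighborhood.

Locally, therefore, $F=\tilde g(z)+K\sum_i\Omega_i$. This gives
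$$K|\sigma_i|\le|\partial_{t_i}F|\le\varepsilon,\qquad\|K\nabla_z\Omega_i\|=2K|\sigma_i|\,\|\nabla_z\tau_i\|=O(\varepsilon).$$
Thus $\|\nabla\tilde g(z)\|=O(\varepsilon)$. By (7) and the choice of $\varepsilon$, we get $\|\nabla g(z/M)\|\le\varepsilon_1$, so $z/M$ yields a solution.

To finish, approximate $F$ within $\varepsilon/2$ in $\|\cdot\|_*$ and rescale to integer frequencies, as in Section 4.2. Every $\varepsilon/2$-FOSP of the resulting sum of sinusoids gives an $\varepsilon$-FOSP of $F$. ∎
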